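# Coalitional Stability of Peer-to-Peer Insurance under Bowley Reinsurance

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer-to-peer (P2P) insurance pool buys cover from a monopolistic reinsurer, and any group of members may leave and obtain its own quote. We determine the preferences for which the pool can always be held together. Members maximize expected utility, with smooth utilities satisfying the Inada conditions. Losses are bounded and arbitrarily dependent, and the reinsurer quotes each pool a pricing kernel, as in the Bowley model of Chan and Gerber. With a risk-neutral reinsurer, a coalitionally stable contract exists for all endowments if and only if the members have linear risk tolerances with a common slope. In that case we construct such a contract explicitly. For every other preference profile, there are wealth levels and a small, rare loss at which some member leaves, whichever Pareto-optimal and individually rational sharing rule the pool adopts. With a risk-averse reinsurer, and allowing pools of any size, members of any scale and background risk for the reinsurer, a stable contract always exists if and only if all utilities, including hers, are quadratic.

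**Keywords:** Peer-to-peer risk sharing, Bowley solution, Core, HARA utility, Price discrimination.

**JEL Classification:** C71, C72, D42, G22.

## 1 Introduction

A P2P pool mutualizes its members' losses and cedes part of the total to a reinsurer. Boonen, Ng, Ng and Nguyen (2026) made this reinsurer a strategic agent and compared two designs under mean-variance preferences. In their Pareto design all agents cooperate, and the contract is tested against departures by coalitions. In their Bowley design the reinsurer sets the price and the pool responds. They regard the Bowley design as closer to practice, but test it only against the option of remaining uninsured.

A member who leaves need not remain uninsured. She can approach the reinsurer, alone or with others, and the reinsurer will compute a new monopoly price. The durability of the pool therefore depends on a cooperative game in which the worth of each coalition is the follower's payoff in a separate leader–follower game. The usual proof that risk-sharing games have a core averages the trades of smaller coalitions. It does not apply here, because the reinsurer will not offer the large pool the terms that she offers the small ones.

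### 1.1 Contributions

We work with expected utility and the unrestricted treaties of Chan and Gerber (1985). The reinsurer quotes one pricing kernel to each pool. A pool may respond by any rule that is Pareto optimal and individually rational for its members. Utilities are smooth and satisfy the Inada conditions, and losses are bounded.

First, we characterize stability under a risk-neutral reinsurer (Theorem 3.7). A stable contract exists for all endowments exactly when the members have hyperbolic absolute risk aversion (HARA) with a common cautiousness $\beta\in\mathbb R$. This is Wilson's (1968) condition for linear sharing rules. It is thus also the exact condition under which a pool always withstands a monopolist. When it fails, two states suffice for some single member to reject every contract.

Second, in the HARA case we construct a stable contract (Theorem 3.3). It values each member's endowment with an internal kernel that weights bad states more heavily than the reinsurer's kernel does. It is the only division that remains stable when members are split into arbitrarily small parts (Corollary 3.4). Passing the reinsurer's price on to the members can be unstable even when it is individually rational (Section 5).

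Third, we treat a risk-averse reinsurer (Theorem 4.2). A departure now changes her marginal cost of serving those who stay. If the number and scale of the members and all endowments, including hers, may vary, then stability is guaranteed exactly when every agent has quadratic utility. In particular, a pool of exponential members can fail because it gains from expelling one of them. With an exponential reinsurer, this happens although the undivided pool has the highest total certainty equivalent (Proposition 4.3).

Our contracts differ from those of Boonen et al. (2026). We impose neither proportional cession nor actuarial fairness, and our positive results do not cover those constraints.

### 1.2 Related Literature

The core of a risk exchange has been studied by Baton and Lemaire (1981), Boonen, Chong and Ghossoub (2024), Blier-Wong and Lauzier (2026) and Meng (2026), among others. In these papers no outside price setter re-optimizes against a departing coalition. We use the classical ideas of supporting a core allocation by prices (Shapley and Shubik, 1969) and of selecting it by replication (Debreu and Scarf, 1963). The new step is to show that supporting prices exist after the monopolist has optimized.

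Chan and Gerber (1985) obtain explicit Bowley solutions for a single buyer with exponential or quadratic utility, so these cases of Proposition 3.2 go back to them. Later work on one buyer includes Cheung, Yam and Zhang (2019) and Boonen and Ghossoub (2023). Our elimination of prices through the buyer's marginal utility is the primal approach of optimal taxation (Lucas and Stokey, 1983).

Splitting a pool lets the reinsurer practise third-degree price discrimination. Its effect on consumers depends on the curvature of demand (Aguirre, Cowan and Vickers, 2010; Cowan, 2012). Farboodi, Haghpanah and Shourideh (2025) characterize when that effect is monotone for one good and quasi-linear buyers. Our rare-loss construction reduces to that setting and uses the same curvature mechanism. Our positive theorem has one good for each state, allows wealth effects, and covers all coalitions. The quadratic case of Theorem 4.2 parallels the invariance of output under linear demand (Robinson, 1933). Haghpanah and Siegel (2022) study coalitions of unit-demand consumers who each face a monopoly price. Examples of unprofitable syndicates appear in Aumann (1973) and Jeon and Menicucci (2019). To our knowledge, the preferences that guarantee a stable pool under Bowley pricing have not been identified before.

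Section 2 sets up the model. Sections 3 and 4 treat linear and risk-averse reinsurers. Section 5 gives an example, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model Formulations

### 2.1 Basic setting and risk sharing

The members are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Member $i$ has endowment $W_i=w_i-X_i$, where $w_i$ is initial wealth and $X_i$ is a bounded loss. The probability space and the joint distribution are arbitrary. A subscript $S\subseteq\mathcal N$ on wealths and other additive quantities denotes a sum, so $W_S=\sum_{i\in S}W_i$.

For an open interval $J$, let $L(J)$ be the set of random variables with values in a compact subset of $J$. We write $X\propto X'$ if $X=\lambda X'$ for a constant $\lambda>0$.

The reinsurer quotes a pool $S$ a *pricing kernel* $Z\in L((0,\infty))$ with $\mathbb E Z=1$. The pool may then buy any bounded indemnity $I$ for the premium $\mathbb E[ZI]$. Equivalently, it chooses final wealths $(c_i)_{i\in S}$ subject to

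$$\mathbb E[Zc_S]=\mathbb E[ZW_S].\tag{1}$$

The reinsurer's net receipt is $W_S-c_S$.

### 2.2 Agents' preferences

A utility $u$ on an open interval $J$ is *regular* if it is $C^3$, $u'>0>u''$, and $u'(J)=(0,\infty)$. Its risk tolerance is $T=-u'/u''$, and its *cautiousness* is $T'$. Member $i$ has a regular utility $u_i$ on $J_i$, and $W_i,c_i\in L(J_i)$. The utility $u(\cdot/s)$, for $s>0$, is the *rescaling* of $u$ by $s$.

Let $\mathcal H_\beta$ be the class of regular utilities with $T'\equiv\beta$. For these, $T(c)=a+\beta c$ and $J=\{T>0\}$. The values $\beta=-1,0,1$ give quadratic, exponential and logarithmic utilities, and the other values give shifted power utilities.

The reinsurer has endowment $W_R$ and final wealth $Y$. We consider two types.

- A *linear* reinsurer maximizes $\mathbb E[\xi Y]$ for a fixed $\xi\in L((0,\infty))$. She is *risk neutral* if $\xi=1$.
- A *risk-averse* reinsurer maximizes $\mathbb E u_R(Y)$ for a regular $u_R$, and $W_R,Y\in L(J_R)$.

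### 2.3 Bowley outcomes and coalitional stability

**Definition 2.1 (Sharing rule).** A sharing rule of a pool $S$ assigns to each kernel $Z$ an allocation $(c_i(Z))_{i\in S}$. The allocation must be Pareto optimal for $S$ under (1), and individually rational: $\mathbb E u_i(c_i(Z))\ge\mathbb E u_i(W_i)$ for all $i\in S$.

Under (1), Pareto optimality is equivalent to the condition of Borch (1962):

$$u_i'(c_i)\propto Z\quad\text{for all }i\in S.\tag{2}$$

Sharing rules exist. One example is the *pass-through rule*, under which each member optimally spends her own budget $\mathbb E[ZW_i]$.

**Definition 2.2 (Bowley outcome).** Let $\mathcal P$ be a partition of $\mathcal N$, and give each pool in $\mathcal P$ a sharing rule. Suppose that the kernels $(Z_S)_{S\in\mathcal P}$ maximize the reinsurer's objective at
$$Y=W_R+\sum_{S\in\mathcal P}\big(W_S-c_S(Z_S)\big).$$
The resulting allocation $(c_i)_{i\in\mathcal N}$ is called a Bowley outcome for $\mathcal P$.

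**Definition 2.3 (Coalitional stability).** A nonempty coalition $S$ *blocks* a Bowley outcome for $\{\mathcal N\}$ if all its members are strictly better off in some Bowley outcome for some partition containing $S$. The outcome is *stable* if no coalition blocks it.

This definition lets a departing coalition be optimistic about how the others regroup, which strengthens our positive results. In our negative results, the blocking coalition gains however the others regroup.

## 3 Bowley Design with a Linear Reinsurer

In Sections 3.1–3.3, all members belong to $\mathcal H_\beta$, with $T_i(c)=a_i+\beta c$. Let $u_S\in\mathcal H_\beta$ have risk tolerance $T_S(c)=a_S+\beta c$ on $J_S=\sum_{i\in S}J_i$.

### 3.1 Solution to the pool's follower problem

The following aggregation property is classical (Wilson, 1968).

**Lemma 3.1.** The pool's response $c_S(Z)$ does not depend on its sharing rule. As $Z$ varies, the response ranges over
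$$\mathcal O_S=\{c\in L(J_S):\mathbb E[u_S'(c)(W_S-c)]=0\}.$$
If $V$ is the certainty equivalent of $c_S(Z)$ under $u_S$, then the Pareto-optimal allocations are exactly

$$c_i=v_i+\frac{T_i(v_i)}{T_S(V)}\,(c_S-V),\qquad v_i\in J_i,\qquad \sum_{i\in S}v_i=V,\tag{3}$$

and $v_i$ is the certainty equivalent of $c_i$ under $u_i$.

*Proof.* See Appendix A. ∎

Certainty equivalents are therefore transferable within a pool.

### 3.2 Solution to the reinsurer's leader problem

Put $\ell(r)=(r^\beta-1)/\beta$, with $\ell(r)=\log r$ if $\beta=0$. Define
$$B(r)=1+\beta(r-1),\qquad D(r)=B(r)+r,\qquad \mathcal I=\{r>0:B(r)>0\},$$
$$\chi(r)=\ell(r)+r^\beta(r-1),\qquad A(r)=r^{\beta-1}(r-1).$$
On the interval $\mathcal I$,

$$\ell'=r^{\beta-1},\qquad \chi'=r^{\beta-1}D>0,\qquad A'=r^{\beta-2}B>0,\qquad 1+\beta\chi=r^\beta B.\tag{4}$$

Let $U\in\mathcal H_\beta$ have risk tolerance $1+\beta x$, with $U(0)=0$ and $U'(0)=1$. Then $U'(\ell(r))=1/r$.

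**Proposition 3.2.** For each $\xi\in L((0,\infty))$, the function $\mathbb E[\xi(W_S-c)]$ has a unique maximizer on $\mathcal O_S$. It is the only $c\in\mathcal O_S$ satisfying

$$u_S'(c)\Big(1+\frac{W_S-c}{T_S(c)}\Big)\propto\xi.\tag{5}$$

For $\xi=1$, there are unique $m\in J_S$ and $r\in L(\mathcal I)$ with

$$W_S=m+T_S(m)\chi(r),\qquad \mathbb E A(r)=0.\tag{6}$$

The maximizer, its kernel and its certainty equivalent are then

$$c_S=m+T_S(m)\ell(r),\qquad Z\propto 1/r,\qquad V_S=m+T_S(m)\nu,\tag{7}$$

where $U(\nu)=\mathbb E U(\ell(r))$.

*Proof.* See Appendix B. ∎

For general $\xi$, we also write $V_S$ for the certainty equivalent of the maximizer. A linear reinsurer prices each pool separately, so $V_S$ does not depend on the rest of the partition.

If $\xi=1$ and $\beta\le0$, then $dc_S/dW_S=1/D(r)\in(0,1)$. The retained and ceded losses are then both increasing functions of the pool's total loss, although we did not require this.

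### 3.3 Coalitional stability and the core

For $\xi=1$, let $(m,r,\nu)$ be the solution in Proposition 3.2 for $S=\mathcal N$. Define

$$\bar r=\frac{\mathbb E[r^{\beta+1}/D(r)]}{\mathbb E[r^{\beta}/D(r)]},\qquad
K=\frac{1+\beta\nu}{\mathbb E[r^{\beta-1}]}\cdot\frac{\bar r+B(r)}{\bar r\,r\,D(r)},\qquad
\kappa=\nu-\mathbb E[K\chi(r)].\tag{8}$$

**Theorem 3.3 (A stable contract).** Suppose that all members belong to $\mathcal H_\beta$, for some $\beta\in\mathbb R$, and that the reinsurer is linear. Then there are $v_i^*\in J_i$ with

$$\sum_{i\in\mathcal N}v_i^*=V_{\mathcal N},\qquad \sum_{i\in S}v_i^*\ge V_S\quad\text{for all nonempty }S\subseteq\mathcal N.\tag{9}$$

The allocation (3) with these certainty equivalents is a stable Bowley outcome. For a risk-neutral reinsurer one may take

$$v_i^*=\mathbb E[KW_i]+a_i\kappa.\tag{10}$$

*Proof.* See Appendix C. ∎

The theorem applies to every subpool as well. In particular, merging two pools never lowers their total certainty equivalent, even after the reinsurer has changed her price.

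The ratio $K/Z$ is proportional to $(\bar r+B(r))/D(r)$, which decreases strictly in $r$ by (14) below. It therefore increases with the pool's total loss. A member whose losses fall in the pool's bad states must pay more than the reinsurer's price, because she worsens the terms for everyone else. For exponential utilities, the internal kernel is simply
$$K=\frac{Z^2/(1+Z)}{\mathbb E[Z^2/(1+Z)]}.$$

**Corollary 3.4 (Uniqueness under splitting).** In Theorem 3.3, let the reinsurer be risk neutral. Split each member $i$ into $k$ members with utility $u_i(k\,\cdot)$ and endowment $W_i/k$. Let $\sum_iv_i=V_{\mathcal N}$. Giving each part of member $i$ the certainty equivalent $v_i/k$ is stable for every $k$ if and only if $v=v^*$.

*Proof.* Formula (10) is linear in $(a_i,W_i)$, so $v^*$ is stable for every $k$.

For the converse, let $\mathcal V(\theta)$ be the value of a pool with parameter $\sum_i\theta_ia_i$ and endowment $\sum_i\theta_iW_i$. It is differentiable at $\theta=\mathbf 1$ by Appendix B. By (17) below, $\mathcal V(\theta)\le\theta\cdot v^*$, with equality at $\mathbf 1$. Hence $\nabla\mathcal V(\mathbf 1)=v^*$. Stability against the coalition that omits one part of member $i$ requires
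$$V_{\mathcal N}-v_i/k\ \ge\ \mathcal V(\mathbf 1-e_i/k)=V_{\mathcal N}-v_i^*/k+o(1/k).$$
Thus $v_i\le v_i^*$ for all $i$. The two vectors have the same sum, so they coincide. ∎

**Remark 3.5 (Other premium principles).** The upper bound on the reinsurer's profit in Appendix B uses only $\mathbb E[u_S'(c)(c-W_S)]\ge0$. This inequality says that the pool does not wish to scale its treaty down. Against a pool that maximizes $\mathbb E u_S$, no other positively homogeneous premium principle would therefore earn her more.

### 3.4 Characterization of stable pools

We now allow arbitrary regular utilities.

**Proposition 3.6 (A rare loss breaks the pool).** Let $w_i\in J_i$ be such that the numbers $T_i'(w_i)$ are not all equal. There are arbitrarily small $x_1,\dots,x_n>0$ with the following property. Let $W_i=w_i-x_i1_E$ on a two-state space, where $p=\mathbb P(E)>0$ is sufficiently small.

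1. If the reinsurer is risk neutral, every Bowley outcome for $\{\mathcal N\}$ is blocked by a single member.
2. If she is risk averse and $W_R$ is constant, the same holds once the members' utilities and endowments are rescaled by $p$.

In both cases, Bowley outcomes exist for every partition under all sharing rules that are continuous in $Z$.

*Proof.* See Appendix D. ∎

On two states, a pricing kernel is an expected value premium with a single loading. The failure thus occurs for the simplest contracts.

**Theorem 3.7 (Characterization, risk-neutral reinsurer).** Let the reinsurer be risk neutral, and let $u_1,\dots,u_n$ be regular, with $n\ge2$. The following statements are equivalent.

1. There is $\beta\in\mathbb R$ such that $u_i\in\mathcal H_\beta$ for all $i$.
2. For all endowments, there is a stable Bowley outcome.
3. For all two-state endowments, there is a Bowley outcome for $\{\mathcal N\}$ that no single member blocks.

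*Proof.* Theorem 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If statement 1 fails then, since $n\ge2$, there are wealths $w_i$ at which the $T_i'(w_i)$ are not all equal. Proposition 3.6 then shows that statement 3 fails. ∎

## 4 Bowley Design with a Risk-Averse Reinsurer

### 4.1 Solution to the reinsurer's leader problem

Against HARA pools, a risk-averse reinsurer prices like a linear one whose kernel is her own marginal utility.

**Lemma 4.1.** Let all members belong to $\mathcal H_\beta$. Responses $c_S\in\mathcal O_S$, $S\in\mathcal P$, with $Y\in L(J_R)$ are optimal for the reinsurer if and only if each satisfies (5) with $\xi=u_R'(Y)$. There is at most one such family of responses.

*Proof.* Suppose that (5) holds. For other responses $c_S'$, concavity and Proposition 3.2 give
$$\mathbb E u_R(Y')-\mathbb E u_R(Y)\le\sum_{S\in\mathcal P}\mathbb E[\xi(c_S-c_S')]\le0,$$
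with equality only if $c_S'=c_S$ for all $S$.

Conversely, let $\psi$ be the left side of (5) at an optimum. It is the gradient of the constraint function $\mathbb E[u_S'(c)(c-W_S)]$. The constraint forces $W_S\ge c_S$ with positive probability, and on that event $\psi>0$. The Lagrange multiplier rule therefore gives $\xi=\lambda\psi$ with $\lambda>0$. ∎

### 4.2 Characterization of stable pools

The kernel $\xi$ now depends on the partition, so a departure affects those who stay.

**Theorem 4.2 (Characterization, risk-averse reinsurer).** Let $u_R$ be regular, and let $\mathcal U$ be a nonempty set of regular utilities. Consider all markets with any number of members, whose utilities are rescalings of elements of $\mathcal U$, and with any endowments $W_1,\dots,W_n,W_R$. Every such market has a stable Bowley outcome if and only if $u_R$ and all elements of $\mathcal U$ are quadratic.

Otherwise, some two-state market has no stable outcome. The reinsurer's endowment in that market can be taken constant, unless all elements of $\mathcal U$ are quadratic.

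*Proof.* See Appendix E. ∎

In the quadratic case, every partition that has a Bowley outcome leads to the same $\xi$, up to a constant factor. The undivided pool always has one. Another partition has none precisely when it lets the reinsurer approach her satiation point. Appendix E gives the exact condition, which rules this out when her risk tolerance is large.

For HARA members with $\beta\ne-1$, the treaty is nonlinear in the pool's endowment. Expelling a small member then changes the reinsurer's total exposure at first order in that member's size. The stability margin in (9) is only of second order, so the pool can gain from the expulsion.

For exponential utilities, this failure concerns only the division of the gains from pooling.

**Proposition 4.3.** Let the members and the reinsurer have exponential utilities, and let the state space be finite. Every partition has a Bowley outcome, and the members' total certainty equivalent is largest for $\{\mathcal N\}$. In particular, a stable outcome exists if $n=2$.

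*Proof.* See Appendix F. ∎

**Remark 4.4 (Mean-variance preferences).** Take the disutilities $\mathbb E[\cdot]+\frac{\gamma_i}{2}\mathrm{Var}(\cdot)$ of Boonen et al. (2026), with parameter $\gamma_R\ge0$ for the reinsurer. Allow unrestricted treaties and square-integrable kernels of either sign. Put $\tau_S=\sum_{i\in S}\gamma_i^{-1}$, $\tau=\tau_{\mathcal N}$ and $X=X_{\mathcal N}$.

A pool retains $\tau_SZ_S$ plus a constant. The reinsurer's first-order conditions give
$$Z_S=1+\frac{X_S-\mathbb E X_S}{2\tau_S}+\frac\zeta2,\qquad \zeta=\frac{\gamma_R(X-\mathbb E X)}{2+\gamma_R\tau},$$
for every partition. The pool's disutility is
$$\mathbb E X_S+\frac{3\,\mathrm{Var}(X_S)}{8\tau_S}+\frac{\mathrm{Cov}(X_S,\zeta)}4-\frac{\tau_S\mathrm{Var}(\zeta)}8.$$
Only the second term is not additive in $S$. We have
$$\frac{\mathrm{Var}(X_S)}{\tau_S}\ge\frac{2\,\mathrm{Cov}(X_S,X)}{\tau}-\frac{\tau_S\mathrm{Var}(X)}{\tau^2},$$
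where the right side is additive and equality holds for $S=\mathcal N$. A stable division therefore exists for these preferences too.

## 5 Numerical Illustration

Consider a risk-neutral reinsurer and two exponential members with risk tolerance $1$ and zero initial wealth. An event of probability $1/2$ causes the losses
$$L_1=\log2+\tfrac34\approx1.443,\qquad L_2=2\big(\log3+\tfrac43\big)-L_1\approx3.421.$$
Let $L$ be a pool's loss per unit of risk tolerance. By (6), its price $\theta$ per unit of cover solves
$$L=\log\frac{\theta}{1-\theta}+\frac1{2(1-\theta)}-\frac1{2\theta}.$$
The pool is quoted $3/4$. Alone, the members would be quoted $2/3$ and about $0.808$. The internal kernel $K$ values a unit of loss at $27/32$.

| Arrangement | Member 1 | Member 2 | Total |
|---|---|---|---|
| No insurance | 0.962 | 2.760 | 3.722 |
| Separate quotes | 0.905 | 2.560 | 3.465 |
| Pool, pass-through rule | 0.952 | 2.435 | 3.386 |
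| Pool, stable rule (10) | 0.859 | 2.527 | 3.386 |

*Table 1: Certainty-equivalent costs (lower is better).*

The pass-through rule is individually rational, yet Member 1 prefers her own quote. Rule (10) divides the same total so that both members prefer the pool.

## 6 Conclusion

Whether a P2P pool can always survive monopolistic reinsurance depends on the preferences of those involved. For regular expected utilities and unrestricted treaties, a risk-neutral reinsurer leaves the pool stable for all endowments exactly when its members share a constant cautiousness. With a risk-averse reinsurer, stability across all pool sizes, member scales and endowments requires quadratic utilities throughout.

Two questions remain open. The first is which pools are stable when sharing must be proportional and actuarially fair. The second is how the characterizations change when several reinsurers compete.

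## Appendix

### A Proof of Lemma 3.1

For $u\in\mathcal H_\beta$ and $m\in J$,

$$u(c)=u(m)+u'(m)T(m)\,U\Big(\frac{c-m}{T(m)}\Big).\tag{11}$$

Indeed, both sides have the same risk tolerance, and the same value and slope at $m$.

Given $Z$, exactly one random variable $z$ satisfies $U'(z)\propto Z$ and $\mathbb E U(z)=0$. This is because $(U')^{-1}(\lambda Z)$ decreases strictly in $\lambda$, and is positive for small $\lambda$ and negative for large $\lambda$. By (11), a wealth $c$ has $u'(c)\propto Z$ and certainty equivalent $v$ if and only if $c=v+T(v)z$.

Hence (2) holds if and only if $c_i=v_i+T_i(v_i)z$ with $v_i\in J_i$. Summing gives $c_S=V+T_S(V)z$, where $V=\sum_iv_i$. Thus $u_S'(c_S)\propto Z$, the certainty equivalent of $c_S$ is $V$, and (3) holds. The budget (1) determines $V$ uniquely, since its left side has slope $\mathbb E[Z(1+\beta z)]>0$ in $V$.

It follows that $c_S(Z)\in\mathcal O_S$. Conversely, each $c\in\mathcal O_S$ is the response to $Z\propto u_S'(c)$. ∎

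### B Proof of Proposition 3.2

We drop the subscript $S$.

**Step 1: condition (5) implies unique optimality.** Fix a state, and put $h(c)=(W-c)/T(c)$ and $\psi(c)=u'(c)(1+h(c))$. Differentiation gives
$$\psi'(c)=-\frac{u'(c)}{T(c)}\big[(1+h)+(1+\beta h)\big].$$
Here $1+\beta h=T(W)/T(c)>0$. Hence $\psi'<0$ wherever $\psi>0$.

For $\lambda>0$, the function $\mathcal L(c)=(\xi-\lambda u'(c))(W-c)$ has derivative $\lambda\psi(c)-\xi$. At every zero of this derivative, $\mathcal L''<0$. There is thus at most one zero, and it is the strict global maximizer of $\mathcal L$ on $J$.

Let $c^*\in\mathcal O$ satisfy $\lambda\psi(c^*)=\xi$. For any $c\in L(J)$ with $\mathbb E[u'(c)(c-W)]\ge0$,
$$\mathbb E[\xi(W-c)]\le\mathbb E\mathcal L(c)\le\mathbb E\mathcal L(c^*)=\mathbb E[\xi(W-c^*)].$$
Equality holds throughout only if $c=c^*$.

**Step 2: existence for $\xi=1$.** The function $\chi$ is an increasing bijection from $\mathcal I$ onto $\{x:1+\beta x>0\}$. For $\beta=0$ this is clear. For $\beta\neq0$, it follows from (4), because $r^\beta B(r)$ tends to $0$ at one end of $\mathcal I$ and to $\infty$ at the other.

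For $m\in J$, define $r_m=\chi^{-1}((W-m)/T(m))\in L(\mathcal I)$. The argument of $\chi^{-1}$ has $m$-derivative $-T(W)/T(m)^2<0$. Thus $\mathbb E A(r_m)$ has a negative derivative in $m$. Since $A(1)=\chi(1)=0$, it is nonnegative at $m=\operatorname{ess\,inf}W$ and nonpositive at $m=\operatorname{ess\,sup}W$. So (6) has a unique solution, which depends smoothly on $(a,W)$ by the implicit function theorem.

For $c=m+T(m)\ell(r)$, we have
$$T(c)=T(m)r^\beta,\qquad u'(c)=u'(m)/r,\qquad W-c=T(c)(r-1).$$
Thus $\psi(c)=u'(m)$ is constant, and $\mathbb E[u'(c)(W-c)]=u'(m)T(m)\mathbb E A(r)=0$. The formula for $V$ follows from (11).

**Step 3: reduction of a general $\xi$ to $\xi=1$.** Multiply $\xi$ by a constant so that $\mathbb E\xi^{1-\beta}=1$ if $\beta\ne1$, and $\mathbb E\log\xi=0$ if $\beta=1$. Put $d\tilde{\mathbb P}=\xi^{1-\beta}d\mathbb P$. Transform every wealth of an agent with parameter $a$ by

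$$\tilde c=\xi^\beta c+a\,\ell(\xi).\tag{12}$$

Then $T(\tilde c)=\xi^\beta T(c)$ and $u'(\tilde c)=u'(c)/\xi$. Up to a positive affine change, $u=Tu'/(\beta-1)$ if $\beta\neq1$, and $u=\log T$ if $\beta=1$. Consequently,
$$\tilde{\mathbb E}u(\tilde c)=\mathbb E u(c),\qquad \tilde{\mathbb E}[\tilde W-\tilde c]=\mathbb E[\xi(W-c)],$$
$$\tilde{\mathbb E}[u'(\tilde c)(\tilde W-\tilde c)]=\mathbb E[u'(c)(W-c)].$$
Condition (5) becomes the same condition with $\xi=1$, so Step 2 provides a solution.

The transformation preserves certainty equivalents and commutes with summation over members. On a finite state space, it also shows that the maximizer is a $C^\infty$ function of $(W,\xi)$. ∎

### C Proof of Theorem 3.3

By Step 3 of Appendix B, it suffices to prove (9) for $\xi=1$. The number $\bar r$ is a weighted mean of $r$, so $\bar r\in\mathcal I$. Put
$$k(x)=\frac{\bar r+B(x)}{\bar r\,x\,D(x)}>0,\qquad x\in\mathcal I,$$
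so that $K=(1+\beta\nu)\,k(r)/\mathbb E[r^{\beta-1}]>0$. Let $(m_1,r_1,\nu_1)$ be the solution in Proposition 3.2 for a pool $S$.

**Step 1: a pointwise inequality.** We claim that for all $x,y\in\mathcal I$,

$$\frac{\ell(y)-\ell(x)}{x}+\frac{A(y)-A(x)}{\bar r}\le k(x)\big(\chi(y)-\chi(x)\big).\tag{13}$$

Since $B(y)=1-\beta+\beta y$ and $D(y)=1-\beta+(1+\beta)y$, the function $g=(\bar r+B)/D$ satisfies

$$g'(y)=-\frac{D(\bar r)}{D(y)^2}<0.\tag{14}$$

By (4), the $y$-derivative of the left side of (13) minus the right side is
$$y^{\beta-1}\Big[\frac1x+\frac{B(y)}{\bar r\,y}-k(x)D(y)\Big]
=\frac{y^{\beta-1}}{\bar r}\Big[B(y)\Big(\frac1y-\frac1x\Big)+\frac{D(y)}{x}\big(g(y)-g(x)\big)\Big].$$
Both terms in the last bracket are positive for $y<x$ and negative for $y>x$. The difference of the two sides is therefore maximal at $y=x$, where it vanishes. This proves (13).

**Step 2: comparison of certainty equivalents.** Put $C=\ell(r)$, $C_1=\ell(r_1)$, and
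$$\hat C=C+(\nu_1-\nu)\frac{1+\beta C}{1+\beta\nu}.$$
Then $(\hat C-\nu_1)/(1+\beta\nu_1)=(C-\nu)/(1+\beta\nu)$. Applying (11) to $U$ shows that
$$\mathbb E U(\hat C)=U(\nu_1)=\mathbb E U(C_1),\qquad U'(\hat C)\propto U'(C)=1/r.$$
Concavity of $U$ now gives $\mathbb E[(C_1-\hat C)/r]\ge0$. Since $1+\beta C=r^\beta$, this reads
$$(\nu_1-\nu)\frac{\mathbb E[r^{\beta-1}]}{1+\beta\nu}\le\mathbb E\Big[\frac{\ell(r_1)-\ell(r)}{r}\Big].$$
Apply (13) with $x=r$ and $y=r_1$, and use $\mathbb E A(r)=\mathbb E A(r_1)=0$. We obtain

$$\nu_1\le\nu+\mathbb E[K(\chi(r_1)-\chi(r))]=\kappa+\mathbb E[K\chi(r_1)].\tag{15}$$

**Step 3: an identity.** Write $B=B(r)$ and $D=D(r)$. We have $B^2-r^2=(\beta-1)(r-1)D$. Hence, by (6) and (8),
$$\mathbb E[r^{\beta-1}B^2/D]=\mathbb E[r^{\beta+1}/D]+(\beta-1)\mathbb E A(r)=\bar r\,\mathbb E[r^\beta/D].$$
Using $1+\beta\chi(r)=r^\beta B$, we get
$$\mathbb E[k(r)(1+\beta\chi(r))]=\mathbb E\Big[\frac{r^{\beta-1}B}{D}\Big]+\mathbb E\Big[\frac{r^\beta}{D}\Big]=\mathbb E[r^{\beta-1}].$$
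Thus $\mathbb E[K(1+\beta\chi(r))]=1+\beta\nu$. Equivalently,

$$\mathbb E K=1+\beta\kappa.\tag{16}$$

**Step 4: the core inequalities.** Multiply (15) by $T_S(m_1)=a_S+\beta m_1>0$, and use (6), (7) and (16):

$$V_S\le m_1+(a_S+\beta m_1)\kappa+\mathbb E[K(W_S-m_1)]=\mathbb E[KW_S]+a_S\kappa.\tag{17}$$

Equality holds for $S=\mathcal N$. The argument applies to any $\mathcal H_\beta$ pool on the same probability space, as needed in Corollary 3.4.

This proves (9) for the vector (10). Moreover, (16) gives $T_i(v_i^*)=\mathbb E[K\,T_i(W_i)]>0$, so $v_i^*\in J_i$.

**Step 5: stability.** A single member may always decline to trade. Hence $v_i^*\ge V_{\{i\}}$ is at least the certainty equivalent of $W_i$. Use the allocation (3) with $v^*$ at the reinsurer's optimal kernel, and the pass-through rule at all other kernels. This is a sharing rule, and by Lemma 3.1 it leaves her optimum unchanged.

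In any Bowley outcome for a partition containing $S$, the certainty equivalents of the members of $S$ sum to $V_S\le\sum_{i\in S}v_i^*$. Thus $S$ does not block. ∎

### D Proof of Proposition 3.6

Normalize $u_i'(w_i)=1$. A kernel is determined by the ratio $\pi>0$ of its values on and off $E$.

**Step 1: a limiting market.** Define $d_i(\pi)=w_i-(u_i')^{-1}(\pi)$. Then $d_i(1)=0$ and
$$d_i'=T_i/\pi>0,\qquad d_i''/d_i'=-(1+T_i')/\pi,$$
where $T_i$ and $T_i'$ are evaluated at $w_i-d_i(\pi)$. Given losses $x=(x_i)$, define demand, profit and surplus by
$$q_i=x_i-d_i(\pi),\qquad \Pi_S=(\pi-1)q_S,\qquad G_i=u_i(w_i-d_i(\pi))-u_i(w_i-x_i)-\pi q_i.$$
Note that $\partial G_i/\partial\pi=-q_i$.

Choose $\bar\pi>1$ such that $b_i=2d_i'+(\pi-1)d_i''$ is positive on $[1,\bar\pi]$ for all $i$. Suppose that $0<x_i<d_i(\bar\pi)$ for all $i$. Then $\Pi_S\le0$ outside $(1,\bar\pi)$, while $\Pi_S''=-b_S<0$ on $[1,\bar\pi]$ and $\Pi_S'(1)>0$. Hence $\Pi_S$ has a unique maximizer $\pi_S(x)\in(1,\bar\pi)$, with positive value. It is $C^1$ in $x$, and $\partial\pi_S/\partial x_j=1/b_S$ for $j\in S$.

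Take $\pi_0>1$ close to $1$, and set $x_i^0=d_i(\pi_0)+(\pi_0-1)d_i'(\pi_0)$. These losses are as small as we please, and $\pi_S(x^0)=\pi_0$ for every $S$. Let
$$\Delta(x)=\sum_iG_i(\pi_{\{i\}}(x))-\sum_iG_i(\pi_{\mathcal N}(x)).$$
Then $\Delta(x^0)=0$. At $x^0$ the direct effects of $x_j$ on the two sums cancel, and $q_S=(\pi_0-1)d_S'$. Therefore
$$\frac{\partial\Delta}{\partial x_j}(x^0)=(\pi_0-1)\Big(\frac{d_{\mathcal N}'}{b_{\mathcal N}}-\frac{d_j'}{b_j}\Big).$$
This vanishes for every $j$ only if all the ratios $d_j''/d_j'$ agree at $\pi_0$. By hypothesis they do not, when $\pi_0$ is close to $1$. We can thus fix $x$ near $x^0$ with $\Delta=\Delta(x)>0$.

**Step 2: responses for small $p$.** Let $s=1$ in case 1 and $s=p$ in case 2, and measure the members' wealths in units of $s$. Let $c_i^0$ and $c_i^1$ be the final wealths off and on $E$, and put $Q=c_S^1-(w_S-x_S)$. Conditions (1) and (2) read
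$$(1-p)(w_S-c_S^0)=p\pi Q,\qquad u_i'(c_i^1)=\pi u_i'(c_i^0).$$
The reinsurer's expected receipt from $S$ is $p(\pi-1)Q$. The following estimates are uniform over sharing rules.

(a) If $\pi\le1$, then $Q>0$. Otherwise $c_S^1<w_S\le c_S^0$, contradicting $c_i^1\ge c_i^0$ for all $i$.

(b) If $\pi\ge1$, then $c_i^1\le c_i^0$. Individual rationality gives $u_i(c_i^0)\ge\mathbb E u_i(W_i)$, so $c_i^0\ge w_i-O(p)$. For $\pi$ near $\pi_S$, it follows that $Q\ge q_S(\pi)-O(p)>0$.

(c) If the expected receipt is positive, then $\pi>1$ and $Q>0$ by (a). Thus $c_S^0\le w_S$, and (b) yields $c_i^0=w_i+O(p)$. Some member has $c_i^1\ge w_i-x_i$, so $\pi$ is bounded. Consequently
$$c_i^1=w_i-d_i(\pi)+O(p),\qquad Q=q_S(\pi)+O(p).$$
In this case the pool's total gain is

$$\sum_{i\in S}\big(\mathbb E u_i(c_i)-\mathbb E u_i(W_i)\big)=p\sum_{i\in S}G_i(\pi)+O(p^2).\tag{18}$$

**Step 3: convergence of the quotes.** Fix a partition. Divide the reinsurer's gain by $ps\,u_R'(W_R)$, with $u_R'=1$ in case 1. By concavity, this normalized gain is at most the sum over pools of $(\pi-1)Q$. By (c), the term for pool $S$ is at most $\Pi_S(\pi_S)+O(p)$.

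At the quotes $(\pi_S)$, her receipts are $O(s)$ on $E$ and $O(sp)$ off $E$. By (b), (c) and Taylor's formula, the normalized gain there tends to $\sum_S\Pi_S(\pi_S)$.

Hence, for any quotes that do at least as well, each term $(\pi-1)Q$ tends to $\Pi_S(\pi_S)>0$. By (c) and uniqueness of the maximizer, each quote tends to $\pi_S$, uniformly over sharing rules. In particular, the maximization may be restricted to a compact neighbourhood of $(\pi_S)$. An optimum therefore exists when the rules are continuous, as the response of a single member always is.

**Step 4: blocking.** By (18), the total gain in any Bowley outcome for $\{\mathcal N\}$ is $p\sum_iG_i(\pi_{\mathcal N})+o(p)$. So some member $i$ gains at most $p\,(G_i(\pi_{\{i\}})-\Delta/n)+o(p)$. In every Bowley outcome in which she is alone, she gains $p\,G_i(\pi_{\{i\}})+o(p)$. For small $p$, she blocks. ∎

### E Proof of Theorem 4.2

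**Sufficiency.** Let all utilities be quadratic, and let $\|\cdot\|$ be the $L^2$ norm. Put $t_S=a_S-W_S>0$ and $t_R=a_R-W_R>0$.

Condition (5) reads $2(a_S-c_S)-t_S\propto\xi$. The constraint defining $\mathcal O_S$ reads $\|2(a_S-c_S)-t_S\|=\|t_S\|$. Hence
$$W_S-c_S=\tfrac12\big(\|t_S\|\,\xi/\|\xi\|-t_S\big).$$
Put $\xi^*=t_R+t_{\mathcal N}/2$ and $M_{\mathcal P}=\sum_{S\in\mathcal P}\|t_S\|$. Then
$$a_R-Y=\xi^*-\tfrac12M_{\mathcal P}\,\xi/\|\xi\|.$$
By Lemma 4.1, a Bowley outcome corresponds to $\xi\propto a_R-Y$. This holds if and only if $\xi\propto\xi^*$ and $M_{\mathcal P}<2\|\xi^*\|$.

The last inequality always holds for $\mathcal P=\{\mathcal N\}$, since $2\xi^*>t_{\mathcal N}>0$. It holds for all partitions when $\sum_i\|t_i\|<2\|\xi^*\|$. Every Bowley outcome is thus an outcome for the linear reinsurer with kernel $\xi^*$, and the outcomes for $\{\mathcal N\}$ coincide. Theorem 3.3 provides a stable one.

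**Necessity.** If $\mathcal U$ lies in no class $\mathcal H_\beta$, choose two of its elements, possibly equal, and wealths at which their cautiousness differs. Case 2 of Proposition 3.6 gives a market with no stable outcome.

It remains to treat $\mathcal U\subseteq\mathcal H_\beta$, where either $\beta\neq-1$ or $u_R''$ is not constant. Fix $u\in\mathcal U$, and work on two states. Consider a pool with utility $u$ and endowment $W$ facing a linear reinsurer with kernel $\xi$. Let $y(W,\xi)$ be her receipt and $V(W,\xi)$ the pool's certainty equivalent. Both functions are smooth by Appendix B. Rescaling the utility and the endowment by $\sigma$ multiplies both by $\sigma$.

**Step 1: expansions near no trade.** Given $W_R$, put
$$\xi^0=u_R'(W_R),\qquad W^0=(u')^{-1}(\xi^0),\qquad t=T(W^0).$$
By (5), $y(W^0,\xi^0)=0$. Let $\mathbb E^*$ be the expectation under the density proportional to $\xi^0t$.

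Take $W=W^0+\varepsilon tf$ with $\mathbb E^*f=0$, and $\xi=\xi^0e^{\theta\varphi}$. Write $y=t\eta$ and $c=W-y=W^0+t\gamma$, so that $\gamma=\varepsilon f-\eta$. Condition (5) and the budget constraint become
$$\log U'(\gamma)+\log\Big(1+\frac{\eta}{1+\beta\gamma}\Big)=\theta\varphi+\text{const},\qquad \mathbb E^*[U'(\gamma)\eta]=0.$$
Up to third-order terms, these are
$$\eta-\gamma+\tfrac\beta2\gamma^2-\beta\gamma\eta-\tfrac12\eta^2=\theta\varphi+\text{const},\qquad \mathbb E^*[\eta-\gamma\eta]=0.$$
To first order, $\eta=\frac12\big(\varepsilon f+\theta(\varphi-\mathbb E^*\varphi)\big)$. For $\theta=0$, comparing second-order terms gives

$$y(W^0+\varepsilon tf,\xi^0)=t\Big[\frac{\varepsilon f}2+\frac{\varepsilon^2}{16}\big((1+\beta)f^2+(3-\beta)\mathbb E^*f^2\big)\Big]+O(\varepsilon^3).\tag{19}$$

Next, expand $u(W)$ around $c$ and use the budget constraint. Up to third-order terms, $\mathbb E u(c)-\mathbb E u(W)=\frac12\mathbb E[\xi^0t]\,\mathbb E^*\eta^2$. Since all functions are smooth,

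$$\partial_\theta V(W^0+\varepsilon tf,\xi^0e^{\theta\varphi})\big|_{\theta=0}=\varepsilon\,C_0\,\mathbb E^*[f\varphi]+O(\varepsilon^2)\tag{20}$$

for a constant $C_0>0$, uniformly over bounded sets of $\varphi$.

**Step 2: choice of endowments.** For a random variable $F$, define
$$e(W)=y(W+F,\xi^0)+y(W-F,\xi^0)-2y(W,\xi^0),\qquad \varphi_W=\frac{u_R''(W_R)\,e(W)}{\xi^0}.$$
For $F=\delta tf$ with $\mathbb E^*f=0$, equation (19) gives
$$\varphi_{W^0}=\frac{\delta^2}{8}\,\frac{u_R''(W_R)\,t}{\xi^0}\big((1+\beta)f^2+(3-\beta)\mathbb E^*f^2\big)+O(\delta^3).$$
We can make the leading term nonconstant.

- If $\beta\ne-1$, take $W_R$ constant, probabilities $(1/3,2/3)$, and $f=(2,-1)$.
- If $\beta=-1$, then $t/\xi^0$ is constant. Let $W_R$ take two values at which $u_R''$ differs, and take any $f\ne0$ with $\mathbb E^*f=0$.

Fix $\delta$ small enough that $\varphi_{W^0}$ is nonconstant. Put $W=W^0+\varepsilon t(\varphi_{W^0}-\mathbb E^*\varphi_{W^0})$. Since $\varphi_W=\varphi_{W^0}+O(\varepsilon)$, equation (20) gives

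$$\Lambda:=\partial_\xi V(W,\xi^0)\big[u_R''(W_R)e(W)\big]=\varepsilon\,C_0\,\mathrm{Var}^*(\varphi_{W^0})+O(\varepsilon^2).\tag{21}$$

Fix $\varepsilon>0$ small enough that $\Lambda>0$ and $W\pm F\in L(J)$.

**Step 3: expelling one member.** Let $n$ be even, $\alpha=1/n$, and $s>0$. Give every member the rescaling of $u$ by $s\alpha$. Half of them have endowment $s\alpha(W+F)$, and the other half have $s\alpha(W-F)$.

If one member of type $\pm$ is expelled, the others form a pool of scale $s(1-\alpha)$. Its endowment per unit of scale is $W_\pm=W\mp\frac{\alpha}{1-\alpha}F$. By Lemma 4.1, the unique optimal responses are given by any solution of
$$\xi=u_R'\Big(W_R+s\big[(1-\alpha)\,y(W_\pm,\xi)+\alpha\,y(W\pm F,\xi)\big]\Big).$$
The implicit function theorem provides $C^2$ solutions $\xi_\pm(s,\alpha)$ near $(s,\alpha)=(0,0)$. At $\alpha=0$, both equal the kernel $\xi_s$ of the undivided pool.

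Differentiate in $\alpha$ at $0$ and add the two equations. The terms containing $\partial_Wy[F]$ cancel, leaving
$$\partial_\alpha\xi_+(s,0)+\partial_\alpha\xi_-(s,0)=s\,u_R''(W_R)e(W)+o(s).$$
Define
$$H(s,\alpha)=V(W_+,\xi_+)+V(W_-,\xi_-)-2V(W,\xi_s).$$
Then $H(s,0)=0$. The terms containing $\partial_WV[F]$ also cancel, so $\partial_\alpha H(s,0)=s\Lambda+o(s)$. Choose $s$ small, and then $n$ large, so that $H(s,1/n)>0$.

Suppose that a stable outcome has certainty equivalents $(v_j)$. Then $\sum_jv_j=sV(W,\xi_s)$. For each member $i$ of type $\pm$, we must have
$$\sum_{j\ne i}v_j\ge s(1-\alpha)V(W_\pm,\xi_\pm).$$
Otherwise the coalition $\mathcal N\setminus\{i\}$ could use (3) to give each of its members strictly more, with the rule built as in Step 5 of Appendix C. Averaging these inequalities over $i$ yields $H(s,1/n)\le0$, a contradiction. ∎

### F Proof of Proposition 4.3

**Existence.** The set $\mathcal O_S$ is nonempty and closed. The function $z\mapsto ze^{-z}$ is bounded above and tends to $-\infty$ as $z\to-\infty$. The constraint defining $\mathcal O_S$ therefore bounds $c_S$ below in every state. The reinsurer's utility then tends to $-\infty$ if any $c_S$ becomes large in some state. Hence her maximum is attained.

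**Comparison.** Fix a partition. Let $V_S$ and $V_R'$ denote the certainty equivalents of the pools and of the reinsurer in its Bowley outcome, and let $Y'$ be her wealth. Apply Lemma 4.1 and divide each side of (5) by its expectation. The budget constraint gives
$$\log\Big(1+\frac{W_S-c_S}{a_S}\Big)-\frac{c_S-V_S}{a_S}=-\frac{Y'-V_R'}{a_R}.$$
Put $a=a_{\mathcal N}$, $c'=\sum_Sc_S$ and $V'=\sum_SV_S$. Averaging with weights $a_S/a$, and using concavity of the logarithm, we obtain

$$\log\Big(1+\frac{W_{\mathcal N}-c'}{a}\Big)-\frac{c'-V'}{a}\ge-\frac{Y'-V_R'}{a_R}.\tag{22}$$

The outcome $(c,V,Y,V_R)$ of the undivided pool satisfies (22) with equality.

The exponential response $c_S(Z)=\mathbb E[ZW_S]+a_S(\mathbb E[Z\log Z]-\log Z)$ is additive in $S$. The reinsurer can therefore reproduce $Y$ by quoting the same kernel to every pool. Hence $V_R'\ge V_R$.

Suppose that $V'>V$. By Jensen's inequality,
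$$\mathbb E e^{-(c'-V')/a}\le1=\mathbb E e^{-(c-V)/a}.$$
So $c'-V'\ge c-V$ in some state. In that state $c'>c$, and hence $Y'<Y$. The left side of (22) is then strictly smaller than for the undivided pool, while the right side is strictly larger. This contradicts (22), so $V'\le V$.

For $n=2$, Lemma 4.1 shows that the outcome of the partition into singletons is unique. Since $V'\le V$, the allocation (3) can give each member at least her certainty equivalent in that outcome. The resulting Bowley outcome is stable. ∎
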